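\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}

\title{The Minimax Rate for Imaging Conductivity\\ from Current Density Magnitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Current density impedance imaging recovers a conductivity from the magnitude of one interior current. We determine how accurately this can be done from $n$ noisy point samples. For conductivities in a ball of $H^s$, with integer $s\geq4$ and nonvanishing current, the minimax $L^2$ rate is $n^{-s/(2s+5)}$ for the conductivity and $n^{-(s+1)/(2s+5)}$ for the voltage. The rates are the same in two and three dimensions and contain no logarithmic factor. They are attained by minimizing the empirical weighted least-gradient loss with a Sobolev penalty, which is a convex problem, and by neural networks of polynomial size that nearly minimize this loss. When the current has zeros, the same rates hold in weighted norms for larger $s$. The proof rests on a Sobolev inequality on the equipotential surfaces, derived from Amp\`ere's law, and on the resulting eigenvalue bound for the degenerate Hessian of the loss.
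\end{abstract}

\section{Introduction}

Electrical conductivity distinguishes many kinds of tissue, but boundary measurements alone determine it only at a rate that is logarithmic in the noise level \cite{AN}. Hybrid methods seek better resolution from interior data \cite{Bal}. In current density impedance imaging (CDII), a voltage $g$ is applied to the boundary of a body $\Omega\subset\mathbb{R}^d$, $d=2,3$. The interior voltage $u$ solves
\begin{equation}\label{eqn:pde}
 \nabla\cdot(\sigma\nabla u)=0\quad\mbox{in }\Omega,\qquad u=g\quad\mbox{on }\partial\Omega,
\end{equation}
and the task is to recover the conductivity $\sigma$ from the current magnitude $a=\sigma|\nabla u|$.

Nachman, Tamasan and Timonov \cite{NTT07,NTT09} proved uniqueness and showed that $u$ minimizes the weighted least-gradient functional $\int_\Omega a|\nabla v|\d x$. Convergent algorithms for exact data were given in \cite{NTT09,MNT}. Montalto and Stefanov \cite{MS} proved local H\"older stability. Lopez and Moradifam \cite{LM} proved the global estimate $\|\sigma-\tilde\sigma\|_{L^1}\leq C\|a-\tilde a\|_{L^\infty}^{1/4}$ under conditions on the level sets of $u$. Both stability results require $a>0$. In three dimensions no choice of $g$ guarantees this for all conductivities \cite{ABD}.

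Jin, Li and Lu \cite{JLL} minimized a Monte Carlo version of the least-gradient functional over neural networks. They tested the method with multiplicative Gaussian noise and found it surprisingly robust. This suggests the observation model
\begin{equation}\label{eqn:data}
 a_i^\delta=a(X_i)(1+\delta\xi_i),\qquad i=1,\dots,n,
\end{equation}
where the observed points $X_i$ are uniform in $\Omega$, the $\xi_i$ are standard Gaussian, all these variables are independent, and $\delta>0$ is known and fixed. The analysis in \cite{JLL} bounds the excess loss for exact data. As noted there, this does not directly bound the error in the voltage, since the functional is not strictly convex. Duan et al.\ \cite{DJLY} bounded the excess risk of a physics-informed loss for noisy data, and left the error in $\sigma$ open. To our knowledge, the best attainable accuracy has not been determined, nor whether the least-gradient approach reaches it.

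In this work we answer both questions. For conductivities of Sobolev smoothness $s$, the minimax rates in the model \eqref{eqn:data} are
\begin{equation}\label{eqn:rates}
 n^{-\frac{s}{2s+5}}\quad\mbox{for }\sigma,\qquad n^{-\frac{s+1}{2s+5}}\quad\mbox{for }u,\qquad d=2,3.
\end{equation}
Theorem \ref{thm:upper} shows that every approximate minimizer of a penalized least-gradient loss attains these rates. It needs no initial guess and no structural condition on the level sets. If $a$ is bounded away from zero, as assumed in \cite{JLL}, it holds in $L^2(\Omega)$ for every integer $s\geq4$. If $a$ has zeros, the errors are weighted by powers of $a$ and $s$ must be larger; $s\geq7$ suffices for nondegenerate critical points in three dimensions. Theorem \ref{thm:lower} shows that no estimator does better, whichever boundary voltage is fixed.

A formal computation explains the number five. At $\sigma=1$ and $u=x_d$, the linearization of $\log\sigma\mapsto\log a$ has the non-elliptic symbol $|k'|^2/|k|^2$, where $k=(k',k_d)$ \cite{Bal,MS}. Inverting it up to frequency $N$ gives squared bias $N^{-2s}$ and variance $n^{-1}\sum_{|k|\leq N,\,k'\neq0}|k|^4/|k'|^4\simeq N^5/n$. In both dimensions the sum is dominated by $O(N)$ modes, which oscillate across the equipotential surfaces and vary slowly along them.

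Our main step is to prove this mode count for a general solution $u$, whose level sets may be singular or tangent to $\partial\Omega$. We derive a uniform isoperimetric inequality on the level sets from Amp\`ere's law, convert it to a Sobolev inequality by the argument of Federer and Fleming \cite{FF}, and count eigenvalues by local approximation in the spirit of Birman and Solomyak \cite{BS}. The linearization of a penalized estimator follows Cox and O'Sullivan \cite{CO}, and its localization by convexity follows Hjort and Pollard \cite{HP}.

For the statistical theory of nonlinear PDE inverse problems, see \cite{Nickl}. The closest minimax results concern the Darcy problem, in which $u$ itself is observed; see Liu, Chang and Hu \cite{LCH} and the work of Rei\ss{} and Wang discussed there. As in \cite{LCH}, our lower bound prescribes the perturbed voltage and solves a transport equation for the conductivity.

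Section \ref{sec:alg} describes the estimator and its realization by neural networks. Section \ref{sec:conv} proves the upper bounds, and Section \ref{sec:lower} the lower bounds.

\section{Reconstruction algorithm}\label{sec:alg}

\subsection{Variational formulation}

The following assumption holds throughout.

\begin{assumption}\label{ass}
The domain $\Omega\subset(0,1)^d$, $d=2,3$, has a connected $C^\infty$ boundary, $g\in C^\infty(\partial\Omega)$ is not constant, and $s\geq4$ is an integer.
\end{assumption}

For $\Lambda,M>0$ and $\beta\in(0,\infty]$, the class of conductivities is
\begin{equation}\label{eqn:class}
 \mathcal K=\big\{\sigma:\ \|\log\sigma\|_{C^1(\overline\Omega)}\leq\Lambda,\quad \|\sigma\|_{H^s(\Omega)}\leq M,\quad \|1/a\|_{L^\beta(\Omega)}\leq M\big\}.
\end{equation}
The case $\beta=\infty$ means $a\geq1/M$. If $u$ has only nondegenerate critical points, then $1/a\in L^\beta(\Omega)$ for all $\beta<d$. For suitable voltages, such as a linear function on a convex domain, the last constraint in \eqref{eqn:class} is automatic.

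\begin{proposition}\label{prop:beta}
Suppose that every critical point of $g$ on $\partial\Omega$ is a global maximum or minimum. Then there are $\beta,M_0>0$, depending only on $\Omega$, $g$ and $\Lambda$, such that $\|1/a\|_{L^\beta(\Omega)}\leq M_0$ whenever $\|\log\sigma\|_{W^{1,\infty}(\Omega)}\leq\Lambda$. If $d=2$ and $g$ has exactly two critical points, one can take $\beta=\infty$.
\end{proposition}
\begin{proof}
These conductivities form a compact subset of $C(\overline\Omega)$. By the $W^{2,p}$ estimates, their voltages form a compact subset of $C^1(\overline\Omega)$. At each boundary point, either the tangential gradient of $u$ is nonzero or Hopf's lemma applies. Hence $|\nabla u|\geq c>0$ in a fixed neighborhood of $\partial\Omega$. In the planar case of the statement there are no interior critical points \cite{AM}, and compactness gives $\beta=\infty$.

In general we use the Muckenhoupt property of $|\nabla u|$ due to Garofalo and Lin \cite{GL}, in the quantitative form of \cite{ARS}. For each small $r>0$ there are $\beta,C>0$ such that
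\[
 \|\nabla u\|_{L^2(B(x,r))}\,\big\||\nabla u|^{-1}\big\|_{L^\beta(B(x,r))}\leq C\qquad\mbox{whenever }B(x,4r)\subset\Omega .
\]
The constants depend only on $\Omega$, $r$, $\Lambda$ and a bound for the ratio of the $L^2(\partial\Omega)$ and $H^{-1/2}(\partial\Omega)$ norms of the boundary current. This ratio is bounded by compactness. The first factor is bounded below by unique continuation and compactness. For small $r$, finitely many such balls cover the rest of $\Omega$.
\end{proof}

Put $m=s+1$. We write $\|\cdot\|$ and $\|\cdot\|_m$ for the norms of $L^2(\Omega)$ and $H^m(\Omega)$. Constants $c,C>0$ may depend on $\Omega,g,s,\Lambda,M,\beta,\delta$, but not on $n$ or on $\sigma\in\mathcal K$. Elliptic regularity for $\Delta u=-\nabla\log\sigma\cdot\nabla u$ gives $\|u\|_m\leq C$. We fix an extension with $\|u\|_{H^m(\mathbb{R}^d)}\leq C$, so that $\|u\|_{C^3(\mathbb{R}^d)}\leq C$.

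Let $\nu=\nabla u/|\nabla u|$, which is defined almost everywhere. For $p\in\mathbb{R}^d$ let $p_\top=p-(\nu\cdot p)\nu$, and write $\nabla_\top w=(\nabla w)_\top$. Define
\[
 \phi_x(p)=a(x)\big(|\nabla u(x)+p|-|\nabla u(x)|-\nu(x)\cdot p\big).
\]
Since $a\nu=\sigma\nabla u$ is divergence free, we have
\begin{equation}\label{eqn:excess}
 \int_\Omega a|\nabla(u+w)|\d x-\int_\Omega a|\nabla u|\d x=\int_\Omega\phi_x(\nabla w)\d x\geq0,\qquad w\in H_0^1(\Omega).
\end{equation}
This is the least-gradient principle of \cite{NTT09}. We will use the bounds
\begin{gather}
 0\leq\phi_x(p)\leq\tfrac\sigma2|p|^2,\qquad |\phi_x(p)-\phi_x(p')|\leq2\sigma\max(|p|,|p'|)\,|p-p'|,\label{eqn:phi1}\\
 \big|\phi_x(p)-\tfrac\sigma2|p_\top|^2\big|\leq Ca^{-1}|p|\,|p_\top|^2\qquad\mbox{if }|p|\leq\tfrac12|\nabla u|.\label{eqn:phi2}
\end{gather}
With $q=\nabla u(x)$, the three upper bounds follow in turn from
\[
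 2|q||q+p|\leq|q|^2+|q+p|^2,\qquad \Big|\frac{q+p}{|q+p|}-\frac q{|q|}\Big|\leq\frac{2|p|}{|q|},\qquad \phi_x(p)=\frac{a|p_\top|^2}{|q+p|+|q|+\nu\cdot p}.
\]
Thus the Hessian of the functional at $u$ is the degenerate form
\[
 Q(w)=\int_\Omega\sigma|\nabla_\top w|^2\d x .
\]

\subsection{Proposed algorithm}

Set
\[
 N=n^{1/(2s+5)},\qquad \lambda=N^{-2m}=N^3/n .
\]
To keep the loss convex, we use the weights $a_i=|a_i^\delta|/\E|1+\delta\xi_1|$. Then $a_i=\tau_ia(X_i)$, where the $\tau_i\geq0$ are i.i.d., independent of the $X_i$, with mean one and finite variance. The empirical loss is
\begin{equation}\label{eqn:loss}
 \Lh(v)=\frac{|\Omega|}n\sum_{i=1}^na_i|\nabla v(X_i)|+\frac1{2\lambda}\|v-g\|^2_{L^2(\partial\Omega)}+\frac\lambda2\|v\|_m^2 .
\end{equation}
Its data term is that of \cite{JLL}. We use a quadratic boundary penalty and add a Sobolev penalty. The loss is continuous and strongly convex on $H^m(\Omega)$. The reconstruction has two steps.
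\begin{itemize}
\item[(i)] Find any $\hat u\in H^m(\Omega)$ with
\begin{equation}\label{eqn:near}
 \Lh(\hat u)\leq\min_{H^m(\Omega)}\Lh+\lambda .
\end{equation}
\item[(ii)] Let $\hat\sigma$ be $\hat a/|\nabla\hat u|$ truncated to $[e^{-\Lambda},e^\Lambda]$, with $\hat\sigma=1$ where $\nabla\hat u=0$.
\end{itemize}
Here $\hat a$ is a denoised magnitude. Take the piecewise polynomials of degree less than $s$ on a grid of width $1/N$, restricted to $\Omega$, and let $\{\varphi_k\}$ be an $L^2(\Omega)$-orthonormal basis of this space. Put
\[
 \hat c_k=\frac{|\Omega|}{n(1+\delta^2)}\sum_{i=1}^n(a_i^\delta)^2\varphi_k(X_i),\qquad \hat a=\max\Big(\sum_k\hat c_k\varphi_k,\,0\Big)^{1/2}.
\]
Each of the $O(N^d)$ coefficients has mean $\int_\Omega a^2\varphi_k\d x$ and variance at most $C/n$. The function $a^2=\sigma^2|\nabla u|^2$ is bounded in $H^s(\Omega)$, so
\begin{equation}\label{eqn:denoise}
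 \E\|\hat a^2-a^2\|^2\leq C(N^{-2s}+N^d/n)\leq CN^{-2s}.
\end{equation}

\subsection{Discretization via neural networks}

Let $\mathcal N(L,N_\theta,R)$ be the class of feedforward $\tanh$ networks with at most $L$ layers and at most $N_\theta$ parameters, each bounded by $R$. We use the following consequence of \cite[Proposition 4.8]{GR}; see also \cite{DLM}. There are $L$ and $C$, depending on $d$ and $m$, such that for $\epsilon\in(0,\frac12)$ every function in the unit ball of $H^{m+1}((0,1)^d)$ is within $H^m$-distance $\epsilon$ of $\mathcal N(L,\epsilon^{-C},\epsilon^{-C})$.

\begin{proposition}\label{prop:nn}
There are constants $L$ and $C_1$ such that, for large $n$, the class $\mathcal N=\mathcal N(L,n^{C_1},n^{C_1})$ satisfies
\[
 \inf_{\mathcal N}\Lh\leq\min_{H^m(\Omega)}\Lh+\lambda/2
\]
with probability at least $1-C/n$.
\end{proposition}
\begin{proof}
By Markov's inequality we may assume that $n^{-1}\sum_ia_i\leq n$. Let $v$ minimize $\Lh$. From $\Lh(v)\leq\Lh(0)$ and $\lambda\geq1/n$ we get $\|v\|_m\leq Cn$. On an $H^m$ ball of radius $O(n)$, the first two terms of \eqref{eqn:loss} are $Cn^2$-Lipschitz in the $C^1$ norm, and $\Lh$ is $Cn^2$-Lipschitz in the $H^m$ norm.

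Let $h=n^{-5}$, and let $e$ be a smooth extension of the inward unit normal. The map $\Phi(x)=x+2he(x)$ sends $\Omega$ to points of $\Omega$ at distance more than $h$ from $\partial\Omega$. Put $v_h=(\eta_h*v)\circ\Phi$, where $\eta_h$ is a standard mollifier of radius $h$. The chain rule and Young's inequality give
\[
 \|v_h\|_m\leq(1+Ch)\|v\|_m,\qquad\|v_h-v\|_{C^1}\leq Ch\|v\|_m,\qquad\|v_h\|_{H^{m+1}}\leq Ch^{-1}\|v\|_m\leq Cn^6 .
\]
Hence $\Lh(v_h)\leq\Lh(v)+Cn^{-2}$. After extending and normalizing $v_h$, the approximation result yields $v_\theta\in\mathcal N$ with $\|v_\theta-v_h\|_m\leq n^{-4}$. Thus $\Lh(v_\theta)\leq\Lh(v)+Cn^{-2}\leq\Lh(v)+\lambda/2$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

Fix $\sigma\in\mathcal K$. Let $V$ be $H^m(\Omega)$ with the Hilbert norm
\[
 \|w\|_V^2=Q(w)+\lambda^{-1}\|w\|^2_{L^2(\partial\Omega)}+\lambda\|w\|_m^2 .
\]
The definition of $\phi_x$ gives the exact expansion
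\begin{equation}\label{eqn:expand}
 \Lh(u+w)-\Lh(u)=\ell_{bias}(w)+\ell_{stat}(w)+\tfrac12\|w\|_V^2+\mathcal R(w),\qquad\mathcal R=\mathcal R_1+\mathcal R_2,
\end{equation}
where
\begin{align*}
 \ell_{bias}(w)&=\int_\Omega\sigma\nabla u\cdot\nabla w\d x+\lambda(u,w)_m,\\
 \ell_{stat}(w)&=\frac{|\Omega|}n\sum_{i=1}^n\tau_i\,(\sigma\nabla u\cdot\nabla w)(X_i)-\int_\Omega\sigma\nabla u\cdot\nabla w\d x,\\
 \mathcal R_1(w)&=\int_\Omega\phi_x(\nabla w)\d x-\tfrac12Q(w),\\
 \mathcal R_2(w)&=\frac{|\Omega|}n\sum_{i=1}^n\tau_i\,\phi_{X_i}(\nabla w(X_i))-\int_\Omega\phi_x(\nabla w)\d x .
\end{align*}
Let $w_{bias}$ and $w_{stat}$ be the Riesz representatives of $-\ell_{bias}$ and $-\ell_{stat}$ in $V$, and put $w_*=w_{bias}+w_{stat}$. The first lemma decomposes the error.

\begin{lemma}\label{lem:decom}
We have $\|w_{bias}\|_V\leq C\sqrt\lambda$. If $|\mathcal R|\leq\lambda$ on the ball $\|w-w_*\|_V\leq3\sqrt\lambda$, then every $\hat u$ satisfying \eqref{eqn:near} has the form
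\[
 \hat u-u=w_{bias}+w_{stat}+w_{rem},\qquad\|w_{rem}\|_V\leq3\sqrt\lambda .
\]
\end{lemma}
\begin{proof}
By \eqref{eqn:pde}, the first term of $\ell_{bias}$ is a boundary integral. Hence
\[
 |\ell_{bias}(w)|\leq C\|w\|_{L^2(\partial\Omega)}+C\lambda\|w\|_m\leq C\sqrt\lambda\,\|w\|_V .
\]
By \eqref{eqn:expand},
\[
 \Lh(u+w)-\Lh(u+w_*)=\tfrac12\|w-w_*\|_V^2+\mathcal R(w)-\mathcal R(w_*).
\]
This is at least $\frac52\lambda$ on the sphere $\|w-w_*\|_V=3\sqrt\lambda$. By convexity the same bound holds outside the sphere, so \eqref{eqn:near} places $\hat u-u$ inside it.
\end{proof}

It remains to relate $\|\cdot\|_V$ to the error norms, to bound $w_{stat}$, and to control $\mathcal R$. We do this in the next three parts.

\subsection{Weighted inequalities}

\begin{lemma}\label{lem:poincare}
For every $w\in H_0^1(\Omega)$ and every ball $B$ of radius $r$ that meets $\Omega$,
\[
 \int_{B\cap\Omega}a^2w^2\d x\leq C\Big(r^{d-1}\sup_{B\cap\Omega}a\Big)^{2/3}Q(w).
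\]
In particular, $\|aw\|^2\leq CQ(w)$.
\end{lemma}
\begin{proof}
By density we may take $w\in C_c^\infty(\Omega)$. Since $u\in C^3$, almost every $t$ is a regular value of $u$ by Sard's theorem. For such $t$, equip $\Sigma_t=\{x\in\Omega:u(x)=t\}$ with the flux measure $\mathrm d\mu_t=a\d S=\sigma\nabla u\cdot\nu\d S$.

\medskip\noindent\textbf{Step 1.} Bound the flux. For every nondecreasing Lipschitz function $\chi:\mathbb{R}\to[0,1]$, the coarea formula and the divergence theorem give
\[
 \int\chi'(t)\mu_t(B)\d t=\int_{B\cap\Omega}\nabla\cdot(\chi(u)\sigma\nabla u)\d x\leq Cr^{d-1}\sup_{B\cap\Omega}a .
\]
Therefore, for almost every $t$,
\begin{equation}\label{eqn:flux}
 \mu_t(B)\leq Cr^{d-1}\sup_{B\cap\Omega}a,\qquad\mu_t(\Omega)\leq C .
\end{equation}

\noindent\textbf{Step 2.} Prove that, uniformly in $t$,
\begin{equation}\label{eqn:sobolev}
 \|f\|_{L^2(\mu_t)}\leq C\int_{\Sigma_t}|\nabla_\top f|\d S,\qquad f\in C_c^\infty(\Omega).
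\end{equation}
Let $d=2$. Since $\partial\Omega$ is connected, a closed component of $\Sigma_t$ would enclose a subdomain of $\Omega$. The maximum principle would give $u\equiv t$ there, which is impossible for a regular value. So every component leaves the support of $f$, and $\sup_{\Sigma_t}|f|\leq\int_{\Sigma_t}|\nabla_\top f|\d S$. Together with \eqref{eqn:flux} this gives \eqref{eqn:sobolev}.

Let $d=3$. Since $\partial\Omega$ is connected, $\sigma\nabla u$ extends boundedly to a compactly supported divergence-free field in $H^s(\mathbb{R}^3)$. The Biot--Savart formula gives a $C^1$ field $\vec b$ on $\mathbb{R}^3$ with $\|\nabla\vec b\|_{L^\infty}\leq C$ and $\nabla\times\vec b=\sigma\nabla u$ in $\Omega$; cf.\ \cite[Section I.3]{GiRa}. For almost every $z>0$, the set $S_z=\{x\in\Sigma_t:|f(x)|\geq z\}$ is a compact surface bounded by finitely many closed curves $\Gamma_j$. Choose $x_j\in\Gamma_j$. Stokes' theorem gives the isoperimetric inequality
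\[
 \mu_t(S_z)=\sum_j\oint_{\Gamma_j}\big(\vec b-\vec b(x_j)\big)\cdot\mathrm dl\leq C\sum_j|\Gamma_j|^2\leq C|\partial S_z|^2,
\]
where $|\cdot|$ denotes length. By Minkowski's inequality and the coarea formula on $\Sigma_t$,
\[
 \|f\|_{L^2(\mu_t)}\leq\int_0^\infty\mu_t(S_z)^{1/2}\d z\leq C\int_0^\infty|\partial S_z|\d z=C\int_{\Sigma_t}|\nabla_\top f|\d S .
\]

\noindent\textbf{Step 3.} Integrate over the levels. Put $q_t=\int_{\Sigma_t}a^{-1}|\nabla_\top w|^2\d S$. Apply \eqref{eqn:sobolev} to $f=w^3$, and then use the Cauchy--Schwarz inequality and $\mu_t(\Omega)\leq C$:
\[
 \|w\|^3_{L^6(\mu_t)}\leq C\|w\|^2_{L^4(\mu_t)}q_t^{1/2}\leq C\|w\|^2_{L^6(\mu_t)}q_t^{1/2}.
\]
H\"older's inequality now gives $\int_Bw^2\d\mu_t\leq C\mu_t(B)^{2/3}q_t$. We insert \eqref{eqn:flux} and integrate in $t$. By the coarea formula the left side becomes $\int_{B\cap\Omega}\sigma^{-1}a^2w^2\d x$, while $\int q_t\d t=\int_\Omega\sigma^{-1}|\nabla_\top w|^2\d x\leq CQ(w)$.
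\end{proof}

\begin{lemma}\label{lem:interp}
For $w\in H^m(\Omega)$ and $0<h\leq1$,
\begin{align}
 \|a\nabla w\|&\leq C\big(h^{-1}\|aw\|+h^s\|w\|_m\big),\label{eqn:int1}\\
 \|\nabla w\|_{L^\infty(\Omega)}&\leq Ch^{-d/2}\big(h^{-1-d/\beta}\|aw\|+h^s\|w\|_m\big).\label{eqn:int2}
\end{align}
\end{lemma}
\begin{proof}
Extend $w$ boundedly to $H^m(\mathbb{R}^d)$. Let $B$ be a ball of radius $h$ centered in $\overline\Omega$. Then $B\cap\Omega$ contains a ball $B'$ of radius $ch$. By the Bramble--Hilbert lemma there are a polynomial $p$ and a vector polynomial $P$, of degree at most $s$, such that
\begin{gather*}
 \sup_B\big(|w-p|+h|\nabla(w-p)|\big)\leq Ch^{m-d/2}\|w\|_{H^m(B)},\\
 \eta_B:=\sup_B|\nabla u-P|\leq Ch^{s-d/2}\|u\|_{H^m(B)} .
\end{gather*}
A product of nonzero polynomials cannot vanish on $B'$. Scaling and compactness in finite dimensions therefore give
\[
 \sup_B|P|\,\sup_B|p|\leq Ch^{-d/2}\|Pp\|_{L^2(B')},\qquad\sup_B|\nabla p|\leq Ch^{-1}\sup_B|p| .
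\]

Suppose that $\eta_B\leq c_0\sup_B|P|$, where $c_0$ is a small constant. We may then replace $P$ by $\nabla u$ on the right of the first inequality and absorb the error on the left. Also $a\leq C\sup_B|P|$ on $B\cap\Omega$. Hence $\|a\nabla p\|_{L^2(B\cap\Omega)}\leq Ch^{-1}\|ap\|_{L^2(B')}$, and so
\[
 \|a\nabla w\|_{L^2(B\cap\Omega)}\leq Ch^{-1}\|aw\|_{L^2(B\cap\Omega)}+Ch^s\|w\|_{H^m(B)} .
\]
If instead $\eta_B>c_0\sup_B|P|$, then $a\leq C\eta_B$ on $B\cap\Omega$, and
\[
 \|a\nabla w\|_{L^2(B\cap\Omega)}\leq Ch^s\|u\|_{H^m(B)}\|\nabla w\|_{L^\infty(\Omega)}\leq Ch^s\|u\|_{H^m(B)}\|w\|_m .
\]
Summing the squares over a cover with bounded overlap proves \eqref{eqn:int1}.

For \eqref{eqn:int2}, Chebyshev's inequality and \eqref{eqn:class} show that $a\geq ch^{d/\beta}$ on a set $G\subset B'$ with $|G|\geq|B'|/2$. The Remez inequality \cite{BG} gives $\sup_B|p|\leq Ch^{-d/2}\|p\|_{L^2(G)}$ for any such set. Finally, $\|p\|_{L^2(G)}\leq Ch^{-d/\beta}\|aw\|+Ch^m\|w\|_m$. The bounds on $\nabla p$ and $\nabla(w-p)$ complete the proof.
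\end{proof}

For $w\in V$, let $Zw$ be the harmonic function with the same trace. Then $\|Zw\|_m\leq C\|w\|_m$, and interpolation on $\partial\Omega$ gives
\begin{equation}\label{eqn:lift}
 \|Zw\|_{H^2(\Omega)}\leq C\|w\|_{L^2(\partial\Omega)}^{1/2}\|w\|_{H^3(\partial\Omega)}^{1/2}\leq C\|w\|_V .
\end{equation}
Thus $I-Z$ maps $V$ into $V_0=V\cap H_0^1(\Omega)$ with norm at most $C$. Apply Lemma \ref{lem:poincare} to $w-Zw$. Then apply Lemma \ref{lem:interp} with $h=1/N$, noting that $\|w\|_m\leq N^m\|w\|_V$. This yields
\begin{equation}\label{eqn:embed}
 \|aw\|\leq C\|w\|_V,\qquad\|a\nabla w\|\leq CN\|w\|_V,\qquad\|\nabla w\|_{L^\infty(\Omega)}\leq CN^\zeta\|w\|_V,\qquad\zeta:=\frac52+\frac3\beta .
\end{equation}
Optimizing $h$ in \eqref{eqn:int1} also gives
\begin{equation}\label{eqn:mult}
 \|a\nabla w\|\leq C\|aw\|^{s/m}\|w\|_m^{1/m}\leq CN\|aw\|^{s/m}\|w\|_V^{1/m}.
\end{equation}

\subsection{Statistical error}

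The next lemma is the mode count described in the introduction.

\begin{lemma}\label{lem:count}
Let $E\geq1$, and let $W\subset V_0$ be a finite-dimensional subspace on which $\|w\|_V^2\leq E\|aw\|^2$. Then $\dim W\leq CNE^{1+1/(2m)}$.
\end{lemma}
\begin{proof}
Put $R=NE^{1/(2m)}$. By the hypothesis and \eqref{eqn:mult}, every $w\in W$ satisfies
\begin{equation}\label{eqn:W}
 Q(w)\leq E\|aw\|^2,\qquad\|w\|_m\leq R^m\|aw\|,\qquad\|a\nabla w\|\leq CR\|aw\| .
\end{equation}

\noindent\textbf{Step 1.} Choose a cover. Fix $c_1>0$, uniformly on $\mathcal K$, with $c_1\|\nabla^2u\|_{L^\infty(\mathbb{R}^d)}\leq\frac1{16}$. For a constant $\kappa\in(0,1)$ to be chosen, put
\[
 h=\kappa/R,\qquad\rho=\kappa E^{-1/2},\qquad r(x)=\max\big\{h,\min\{\rho,c_1|\nabla u(x)|\}\big\}.
\]
Take a maximal family of points $x_j\in\overline\Omega$ such that the balls $B(x_j,r_j/3)$, $r_j=r(x_j)$, are disjoint. The function $r$ is $\frac1{16}$-Lipschitz. Hence the balls $B_j=B(x_j,r_j)$ cover $\overline\Omega$, the balls $B_j^*=B(x_j,8r_j)$ have overlap bounded in terms of $d$, and $\sum_jr_j^d\leq C$.

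\medskip\noindent\textbf{Step 2.} Construct on each $B_j$ an approximation space $S_j$ of dimension at most $Cr_j/h$. Write
\[
 e_j(w)=\inf_{p\in S_j}\|a(w-p)\|_{L^2(B_j\cap\Omega)}.
\]
If $r_j=h$, let $S_j$ consist of the polynomials of degree at most $s$. Then $e_j(w)\leq Ch^m\|\tilde w\|_{H^m(B_j)}$, where $\tilde w$ is a bounded Sobolev extension of $w$.

If $r_j>h$, then $r_j\leq\rho$ and $r_j\leq c_1|\nabla u(x_j)|$. It follows that $|\nabla u-\nabla u(x_j)|\leq\frac12|\nabla u(x_j)|$ on $B_j^*$. Choose coordinates in which $x_j=0$ and $\nabla u(0)$ points along the last axis, and set
\[
 y=\Phi(x)=\Big(x',\frac{u(x)-u(0)}{|\nabla u(0)|}\Big).
\]
Since $|\nabla\Phi-I|\leq\frac12$, this map is bi-Lipschitz on $B_j^*$, and
\[
 \Phi(B_j)\subset D:=(-2r_j,2r_j)^d\subset\Phi(B_j^*).
\]
Extend $w$ by zero, which preserves $H^1$, and put $f=w\circ\Phi^{-1}$. The first $d-1$ coordinate directions are tangent to the level sets of $u$, so $|\nabla_{y'}f|\leq C|\nabla_\top w|\circ\Phi^{-1}$.

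Cut $D$ in the $y_d$ direction into at most $Cr_j/h$ slabs of thickness at most $h$. Let $S_j$ consist of the functions that are constant on the preimage of each slab. We apply the Poincar\'e inequality on each slab, and use that $a$ is bounded and comparable to $|\nabla u(x_j)|$ on $B_j^*\cap\Omega$. This gives
\[
 e_j(w)^2\leq C\int_{B_j^*\cap\Omega}\big(\rho^2|\nabla_\top w|^2+h^2a^2|\nabla w|^2\big)\d x .
\]

Summing over both kinds of balls and using \eqref{eqn:W}, we find
\[
 \sum_je_j(w)^2\leq C\big((hR)^{2m}+\rho^2E+(hR)^2\big)\|aw\|^2\leq C\kappa^2\|aw\|^2,\qquad w\in W,
\]
with $C$ independent of $\kappa$. We now fix $\kappa$ so that $C\kappa^2\leq\frac12$.

\medskip\noindent\textbf{Step 3.} Take a trace. Let $\Pi_j$ be the orthogonal projection of $L^2(\Omega)$ onto $\{ap\mathbf 1_{B_j}:p\in S_j\}$. Since $\|aw\|^2_{L^2(B_j\cap\Omega)}=\|\Pi_j(aw)\|^2+e_j(w)^2$, Step 2 gives
\[
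 \|aw\|^2\leq2\sum_j\|\Pi_j(aw)\|^2,\qquad w\in W .
\]
Sum this over an orthonormal basis of $aW$, which has the same dimension as $W$. The squared Hilbert--Schmidt norm of $\Pi_j|_{aW}$ is at most its rank times its squared operator norm. Therefore
\[
 \dim W\leq C\sum_j\frac{r_j}h\,\vartheta_j,\qquad\vartheta_j:=\sup_{0\neq w\in W}\frac{\|aw\|^2_{L^2(B_j\cap\Omega)}}{\|aw\|^2}.
\]
If $r_j\geq\rho$, then $\vartheta_j\leq1\leq CEr_j^2$. If $r_j<\rho$, then $c_1|\nabla u(x_j)|\leq r_j$, so $a\leq Cr_j$ on $B_j\cap\Omega$. In this case Lemma \ref{lem:poincare} and \eqref{eqn:W} give $\vartheta_j\leq CEr_j^{2d/3}$. Since $d\leq3$ and $r_j\leq1$, both cases give $\vartheta_j\leq CEr_j^{d-1}$. Hence $\dim W\leq CEh^{-1}\sum_jr_j^d\leq CER$.
\end{proof}

Define compact operators from $V$ to $L^2$ by $T_0w=aw$ and $T_1w=a\nabla w$. We denote the $k$th singular value of an operator $T$ by $\gamma_k(T)$.

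\begin{lemma}\label{lem:sv}
The following bounds hold:
\[
 \sum_k\gamma_k(T_0)^4\leq CN,\qquad\sum_k\gamma_k(T_1)^4\leq CN^5,\qquad\sum_k\gamma_k(T_1)^2\leq CN^{3+3/s}.
\]
\end{lemma}
\begin{proof}
Let $\gamma=\gamma_k(T_0|_{V_0})$. By \eqref{eqn:embed}, $\gamma\leq C$. Apply Lemma \ref{lem:count} to the span of the first $k$ singular vectors, with $E=\max(1,\gamma^{-2})$. Since $2m+1=2s+3$, we obtain
\[
 \gamma_k(T_0|_{V_0})\leq C\min(1,N/k)^{m/(2s+3)} .
\]
The embedding $H^{j+l}(\Omega)\subset H^j(\Omega)$ has singular values $O(k^{-l/d})$. Thus \eqref{eqn:lift} gives $\gamma_k(T_0Z)\leq Ck^{-2/3}$. Writing $T_0=T_0(I-Z)+T_0Z$, we have $\gamma_{2k-1}(T_0)\leq C\gamma_k(T_0|_{V_0})+\gamma_k(T_0Z)$. Moreover, \eqref{eqn:mult} and the max--min principle give $\gamma_k(T_1)\leq CN\gamma_k(T_0)^{s/m}$. Consequently
\begin{equation}\label{eqn:sv}
 \gamma_k(T_0)\leq C\min(1,N/k)^{m/(2s+3)},\qquad\gamma_k(T_1)\leq CN\min(1,N/k)^{s/(2s+3)} .
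\end{equation}
The first two assertions follow because $4s>2s+3$.

For the third, put $k_0=N^{3+3/s}$. By \eqref{eqn:sv}, the terms with $k\leq k_0$ contribute at most $CN^3(k_0/N)^{3/(2s+3)}=Ck_0$. The embedding $H^m\subset H^1$ gives $\gamma_k(T_1)\leq CN^mk^{-s/3}$. So the other terms contribute at most $CN^{2m}k_0^{1-2s/3}=Ck_0$.
\end{proof}

\begin{proposition}\label{prop:stat}
The statistical error satisfies
\[
 \E\Big[\|aw_{stat}\|^2+N^{-2}\|a\nabla w_{stat}\|^2+N^{-3/s}\|w_{stat}\|_V^2\Big]\leq C\lambda .
\]
\end{proposition}
\begin{proof}
For fixed $f\in V$, $\ell_{stat}(f)$ is a centered sample mean, and
\[
 \E(w_{stat},f)_V^2=\E\,\ell_{stat}(f)^2\leq Cn^{-1}\|T_1f\|^2 .
\]
Let $T$ be a bounded operator from $V$ to a Hilbert space with orthonormal basis $\{e_k\}$. Taking $f=T^*e_k$ and summing over $k$, we get
\[
 \E\|Tw_{stat}\|^2\leq Cn^{-1}\|T_1T^*\|_{HS}^2 .
\]
For $T=T_0$ and $T=T_1$ we use H\"older's inequality for Schatten norms,
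\[
 \|T_1T^*\|_{HS}^2\leq\Big(\sum_k\gamma_k(T_1)^4\Big)^{1/2}\Big(\sum_k\gamma_k(T)^4\Big)^{1/2}.
\]
Lemma \ref{lem:sv} bounds the right side by $CN^3$ and $CN^5$, respectively. For the identity on $V$ it gives $\|T_1\|_{HS}^2\leq CN^{3+3/s}$. Since $N^3/n=\lambda$, the assertion follows.
\end{proof}

\begin{remark}
Inserting the bound on $\|w_{stat}\|_V$ into \eqref{eqn:embed} would lose a factor $N^{3/(2s)}$. This is why Lemma \ref{lem:decom} localizes $\hat u$ around the random point $u+w_*$ instead of around $u$.
\end{remark}

\subsection{Linearization error}

From now on we assume, with the convention $1/\infty=0$, that
\begin{equation}\label{eqn:s}
 s>3+\frac8\beta+\frac6{\beta^2}.
\end{equation}
We need Maurer's contraction inequality \cite{Mau}. Let $\psi_i$ and $\Psi_i$ be real and $\mathbb{R}^d$-valued functions on a countable set, with $|\psi_i(w)-\psi_i(w')|\leq|\Psi_i(w)-\Psi_i(w')|$. Then, for independent Rademacher variables $\varepsilon_i$ and $\varepsilon_{ik}$,
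\begin{equation}\label{eqn:maurer}
 \E\sup_w\sum_i\varepsilon_i\psi_i(w)\leq\sqrt2\,\E\sup_w\sum_{i,k}\varepsilon_{ik}\Psi_{i,k}(w).
\end{equation}

\begin{proposition}\label{prop:rem}
Fix $H\geq1$ and let $\mathcal B_H=\{w\in V:\|w\|_V\leq HN^{3/(2s)}\sqrt\lambda\}$. Then $\E\sup_{\mathcal B_H}|\mathcal R|=o(\lambda)$ as $n\to\infty$, uniformly in $\sigma\in\mathcal K$.
\end{proposition}
\begin{proof}
Constants in this proof may depend on $H$. By \eqref{eqn:embed}, every $w\in\mathcal B_H$ satisfies
\[
 \|\nabla w\|_{L^\infty(\Omega)}\leq S:=CN^{\zeta+3/(2s)}\sqrt\lambda .
\]

\noindent\textbf{Step 1.} Bound $\mathcal R_1$. For small $\epsilon'>0$, put
\[
 \eta=N^{3/s+\epsilon'}S=CN^{-(m-\zeta-9/(2s)-\epsilon')}.
\]
For large $n$ we may use \eqref{eqn:phi2} on $\{a>\eta\}$. On the complement we use \eqref{eqn:phi1}. This gives
\begin{equation}\label{eqn:R1}
 |\mathcal R_1(w)|\leq C\frac S\eta Q(w)+CS^2|\{a\leq\eta\}|\leq C\lambda\Big(N^{-\epsilon'}+N^{2\zeta+3/s}|\{a\leq\eta\}|\Big).
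\end{equation}
Condition \eqref{eqn:s} implies $s>3+2/\beta$, so $(9+6/\beta)/(2s)<3/2$. Hence
\[
 m-\zeta-\frac9{2s}-\frac1\beta\Big(2\zeta+\frac3s\Big)=s-\frac32-\frac8\beta-\frac6{\beta^2}-\frac{9+6/\beta}{2s}>0 .
\]
Choose $\epsilon'$ smaller than this number. If $\beta<\infty$, then $|\{a\leq\eta\}|\leq(M\eta)^\beta$, and the right side of \eqref{eqn:R1} is $o(\lambda)$. If $\beta=\infty$, then $\eta\to0$ and the set $\{a\leq\eta\}$ is eventually empty, so the same conclusion holds.

\medskip\noindent\textbf{Step 2.} Bound $\mathcal R_2$. Since $\mathcal R_2(0)=0$, we have $\sup|\mathcal R_2|\leq\sup\mathcal R_2+\sup(-\mathcal R_2)$. By continuity the suprema may be taken over a countable dense subset of $\mathcal B_H$. We symmetrize and apply \eqref{eqn:maurer} conditionally on the data, with the Lipschitz bound in \eqref{eqn:phi1}:
\[
 \E\sup_{\mathcal B_H}|\mathcal R_2|\leq\frac Cn\,\E\sup_{\mathcal B_H}\sum_i\varepsilon_i\tau_i\phi_{X_i}(\nabla w(X_i))\leq\frac{CS}n\,\E\sup_{\mathcal B_H}\sum_{i,k}\varepsilon_{ik}\tau_i\,\partial_kw(X_i).
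\]
Each functional $w\mapsto\partial_kw(x)$ has norm at most $CN^\zeta$ in the Hilbert space $V^*$. By orthogonality of the signs, the last sum has expected $V^*$ norm at most $C\sqrt nN^\zeta$. Thus
\[
 \E\sup_{\mathcal B_H}|\mathcal R_2|\leq CS^2n^{-1/2}=C\lambda N^{5/2+6/\beta+3/s-s}.
\]
By \eqref{eqn:s}, $6/\beta<\frac34(s-3)$, and $3/s\leq\frac34$. The exponent is therefore less than $1-s/4\leq0$.
\end{proof}

We can now prove the main result of the section.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} and condition \eqref{eqn:s} hold. For every $\epsilon\in(0,1)$ there are $C_\epsilon$ and $n_0$ with the following property. For all $n\geq n_0$ and $\sigma\in\mathcal K$, with probability at least $1-\epsilon$, every $\hat u$ satisfying \eqref{eqn:near} and the corresponding $\hat\sigma$ obey
\begin{align*}
 \|a(\hat u-u)\|_{L^2(\Omega)}&\leq C_\epsilon\,n^{-\frac{s+1}{2s+5}},\\
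 \|a\nabla(\hat u-u)\|_{L^2(\Omega)}+\|a^2(\hat\sigma-\sigma)\|_{L^2(\Omega)}&\leq C_\epsilon\,n^{-\frac s{2s+5}} .
\end{align*}
The same bounds hold for every network $\hat u$ in the class $\mathcal N$ of Proposition \ref{prop:nn} with $\Lh(\hat u)\leq\inf_{\mathcal N}\Lh+\lambda/2$.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:stat}, estimate \eqref{eqn:denoise} and Markov's inequality, with probability at least $1-\epsilon/2$ we have
\[
 \|aw_{stat}\|+N^{-1}\|a\nabla w_{stat}\|+N^{-3/(2s)}\|w_{stat}\|_V\leq C_\epsilon\sqrt\lambda,\qquad\|\hat a^2-a^2\|\leq C_\epsilon N^{-s}.
\]
On this event the ball $\|w-w_*\|_V\leq3\sqrt\lambda$ lies in $\mathcal B_H$, for a deterministic $H$ independent of $n$ and $\sigma$. By Proposition \ref{prop:rem}, for large $n$ we have $\sup_{\mathcal B_H}|\mathcal R|\leq\lambda$ with probability at least $1-\epsilon/4$. On both events Lemma \ref{lem:decom} applies. Put $w=\hat u-u$ and use \eqref{eqn:embed} for $w_{bias}+w_{rem}$. This gives
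\[
 \|aw\|\leq C_\epsilon\sqrt\lambda=C_\epsilon N^{-s-1},\qquad\|a\nabla w\|\leq C_\epsilon N^{-s}.
\]

Next we bound the error in the conductivity. Where $|\nabla w|\leq\frac12|\nabla u|$, truncation can only reduce the error, so
\[
 |\nabla u|^2|\hat\sigma^2-\sigma^2|\leq4\big|\hat a^2-\sigma^2|\nabla\hat u|^2\big|\leq4|\hat a^2-a^2|+Ca|\nabla w| .
\]
Elsewhere $a^2|\hat\sigma-\sigma|\leq Ca^2\leq Ca|\nabla w|$. Hence
\[
 \|a^2(\hat\sigma-\sigma)\|\leq C\|\hat a^2-a^2\|+C\|a\nabla w\|\leq C_\epsilon N^{-s}.
\]
Finally, by Proposition \ref{prop:nn}, the networks in the statement satisfy \eqref{eqn:near} outside an event of probability at most $C/n\leq\epsilon/4$.
\end{proof}

\begin{remark}
If $\beta=\infty$, the weights can be dropped and \eqref{eqn:s} holds for all $s\geq4$. By Proposition \ref{prop:beta}, this covers every planar problem in which $g$ has exactly two critical points. In three dimensions, $s\geq7$ suffices when $\beta$ is close to $3$. For any $g$ as in Proposition \ref{prop:beta} and all $s\geq s_0(\Omega,g,\Lambda)$, the theorem needs no hypothesis on the critical set of $u$. In all cases it gives the rates \eqref{eqn:rates} in the unweighted $L^2$ norm on each region $\{a\geq\alpha\}$ with $\alpha>0$.
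\end{remark}

\section{Lower bounds and discussions}\label{sec:lower}

We now construct many conductivities whose current magnitudes are very close. Let $\sigma_0\in C^\infty(\overline\Omega)$ be positive, with voltage $u_0$ and current magnitude $a_0$. Constants in this section may also depend on $\sigma_0$.

At a maximum point of $g$, Hopf's lemma shows that $\nabla u_0$ points strictly outward. Parametrize a small boundary patch around this point by $y$ in a ball $Y\subset\mathbb{R}^{d-1}$. Extend $y$ to be constant along the gradient lines of $u_0$, and put $t=u_0$. For suitable $Y$ and $t_0<t_1<\min_{\overline Y}g$, this gives smooth coordinates on the closure of a tube
\[
 \mathcal T=\{(t,y):y\in Y,\ t_0<t<g(y)\}\subset\Omega,
\]
on which $a_0\geq c>0$. Put $K=\lfloor N(t_1-t_0)\rfloor$.

\begin{lemma}\label{lem:alt}
For all small $\kappa>0$ and large $N$ there are smooth conductivities $\sigma_\omega$, $\omega\in\{0,1\}^K$, with the following properties. Here $u_\omega$ and $a_\omega$ are their voltages and current magnitudes, and $c,C$ do not depend on $\kappa$, $N$ or $\omega$.
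\begin{itemize}
\item[{\rm(i)}] $\|\log(\sigma_\omega/\sigma_0)\|_{C^s(\overline\Omega)}\leq C\kappa$, and $\omega=0$ gives $\sigma_0$.
\item[{\rm(ii)}] $a_\omega=a_0$ in $\Omega\setminus\mathcal T$, and $|a_\omega/a_0-1|\leq C\kappa N^{-s-2}$ in $\mathcal T$.
\item[{\rm(iii)}] If $\omega$ and $\omega'$ differ in at least $K/8$ entries, then
\[
 \|\sigma_\omega-\sigma_{\omega'}\|_{L^2(\mathcal T)}\geq c\kappa N^{-s},\qquad\|u_\omega-u_{\omega'}\|_{L^2(\mathcal T)}\geq c\kappa N^{-s-1}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Since $\nabla t$ is orthogonal to each $\nabla y_i$, the equation $\nabla\cdot(\sigma_0e^f\nabla v)=0$ in $\mathcal T$ takes the form
\begin{equation}\label{eqn:flow}
 \partial_t(\alpha e^f\partial_tv)+\nabla_y\cdot(e^fA\nabla_yv)=0 .
\end{equation}
Here $\alpha=\sigma_0\mathcal J|\nabla t|^2$, $A_{ij}=\sigma_0\mathcal J\,\nabla y_i\cdot\nabla y_j$, and $\mathcal J$ is the volume density of the coordinates. The pair $f=0$, $v=t$ is a solution, so $\alpha=\alpha(y)$.

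Choose nonzero $\chi\in C_c^\infty(Y)$ and $\psi\in C_c^\infty(0,1)$, and put
\[
 w_\omega=\kappa N^{-m}\chi(y)\sum_{k=0}^{K-1}\omega_k\,\psi'\big(N(t-t_0)-k\big),\qquad F=\frac{A\nabla_yw_\omega}{1+\partial_tw_\omega}.
\]
Let $q$ solve the transport equation
\begin{equation}\label{eqn:transport}
 \alpha\,\partial_tq+\nabla_y\cdot(qF)=0,\qquad q(t_0,\cdot)=1 .
\end{equation}
The field $F$ is compactly supported in $(t_0,t_1)\times Y$. Hence $q$ is smooth and positive. It equals one for $t$ near $t_0$ and for $y\notin\operatorname{supp}\chi$, and it is independent of $t$ for $t\geq t_1$. Define
\[
 \sigma_\omega=\frac{\sigma_0\,q}{1+\partial_tw_\omega}\quad\mbox{in }\mathcal T,\qquad\sigma_\omega=\sigma_0\quad\mbox{in }\Omega\setminus\mathcal T .
\]
This conductivity is smooth up to the boundary. By \eqref{eqn:flow} and \eqref{eqn:transport}, its voltage is exactly $u_\omega=u_0+w_\omega$.

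The bumps have disjoint supports, and only derivatives in $t$ produce factors of $N$. Therefore
\[
 |\partial_t^j\nabla_y^lw_\omega|+|\partial_t^j\nabla_y^lF|\leq C_{j,l}\,\kappa N^{j-m}.
\]
In particular $\|F\|_{C^m}+\|\partial_tw_\omega\|_{C^s}\leq C\kappa$. The method of characteristics gives $\|q-1\|_{C^s}\leq C\kappa$, which proves (i).

For (ii), let $z=\alpha^{-1}\int_{t_0}^t\nabla_y\cdot F\d t'$. The difference $F-A\nabla_yw_\omega$ is $O(\kappa N^{-m-s})$. Because $\psi$ has compact support, the primitive $\int_{t_0}^tw_\omega\d t'$ is $O(\kappa N^{-m-1})$. Both bounds also hold for derivatives in $y$. Integration by parts in $t$ thus gives
\[
 |z|+|\nabla_yz|\leq C\kappa N^{-m-1}.
\]
The function $\tilde q=q-1+z$ vanishes at $t_0$ and satisfies
\[
 \alpha\,\partial_t\tilde q+\nabla_y\cdot(\tilde qF)=\nabla_y\cdot(zF)=O(\kappa N^{-2m-1}).
\]
Integrating along characteristics gives $\tilde q=O(\kappa N^{-2m-1})$, so $|q-1|\leq C\kappa N^{-s-2}$. Now (ii) follows from
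\[
 \frac{a_\omega}{a_0}=q\,\Big(1+\frac{A\nabla_yw_\omega\cdot\nabla_yw_\omega}{\alpha(1+\partial_tw_\omega)^2}\Big)^{1/2}=q\big(1+O(\kappa^2N^{-2m})\big).
\]

Finally, $\sigma_\omega/\sigma_0=1-\partial_tw_\omega+O(\kappa N^{-s-2})$. If $\omega$ and $\omega'$ differ in at least $K/8$ entries, disjointness of the bumps gives $\|\partial_t^j(w_\omega-w_{\omega'})\|_{L^2(\mathcal T)}\geq c\kappa N^{j-m}$ for $j=0,1$. This proves (iii).
\end{proof}

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass} hold. Suppose that some $\sigma_0\in C^\infty(\overline\Omega)$ satisfies the three inequalities in \eqref{eqn:class} strictly. Then there is $c>0$ such that, for large $n$,
\begin{align*}
 \inf_{\tilde\sigma}\sup_{\sigma\in\mathcal K}\mathbb P_\sigma\Big(\|a^2(\tilde\sigma-\sigma)\|_{L^2(\Omega)}\geq c\,n^{-\frac s{2s+5}}\Big)&\geq\frac12,\\
 \inf_{\tilde u}\sup_{\sigma\in\mathcal K}\mathbb P_\sigma\Big(\|a(\tilde u-u)\|_{L^2(\Omega)}\geq c\,n^{-\frac{s+1}{2s+5}}\Big)&\geq\frac12 .
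\end{align*}
The infima run over all estimators based on \eqref{eqn:data}. With a smaller $c$, the bounds also hold when $\mathcal K$ is intersected with any fixed $C^s(\overline\Omega)$ neighborhood of $\sigma_0$.
\end{theorem}
\begin{proof}
For small $\kappa$, parts (i) and (ii) of Lemma \ref{lem:alt} place every $\sigma_\omega$ in $\mathcal K$ and in the given neighborhood. Given $X_i=x$, the observation has law $\mathsf N(a(x),\delta^2a(x)^2)$. The laws under $\sigma_\omega$ and $\sigma_0$ agree for $x\notin\mathcal T$. For $x\in\mathcal T$ and $\varrho=a_\omega(x)/a_0(x)$, their Kullback--Leibler divergence is
\[
 -\log\varrho+\frac{\varrho^2-1}2+\frac{(\varrho-1)^2}{2\delta^2}\leq C(\varrho-1)^2 .
\]
Hence, for the whole sample,
\[
 \mathrm{KL}(\mathbb P_{\sigma_\omega},\mathbb P_{\sigma_0})\leq C\kappa^2nN^{-2s-4}=C\kappa^2N .
\]
By the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy}, there is a family consisting of $0$ and $M_*\geq2^{K/8}$ other vectors $\omega$, any two of which differ in at least $K/8$ entries. For small $\kappa$ the divergences are at most $\frac1{16}\log M_*$. By Fano's method \cite[Theorem 2.5]{Tsy}, for large $n$ and any estimator, there is a member of the family under which the $L^2(\mathcal T)$ error is at least half the separation in (iii), with probability at least $\frac12$. Since $a_\omega\geq c$ on $\mathcal T$, both assertions follow.
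\end{proof}

\begin{remark}
A small excess loss alone does not control the conductivity. In the definition of $w_\omega$, replace $N^{-m}$ by $N^{-1}$ and take all $\omega_k=1$. By \eqref{eqn:excess} and \eqref{eqn:phi2}, the unpenalized excess loss of $u_0+w_\omega$ is $O(N^{-2})$. Yet $a_0/|\nabla(u_0+w_\omega)|$ stays at a positive $L^2$ distance from $\sigma_0$. The Sobolev penalty in \eqref{eqn:loss} excludes these oscillations.
\end{remark}

\begin{remark}
The rates \eqref{eqn:rates} cannot be obtained by inserting the regression rate $n^{-s/(2s+d)}$ into a stability estimate in terms of $\|a-\tilde a\|$. Indeed, Lemma \ref{lem:alt} holds for every large $N$. Choosing $N^{-s-2}=n^{-s/(2s+d)}$ shows that such an argument gives at best the exponent $s^2/((2s+d)(s+2))$, which is smaller than $s/(2s+5)$. The gain in Theorem \ref{thm:upper} comes from Lemma \ref{lem:count}: few directions are poorly determined, and independent noise has only a small component along them.
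\end{remark}

\section{Conclusion}

We have determined the minimax rates for the conductivity and the voltage in CDII from noisy point samples, and shown that a convex least-gradient estimator attains both. The rates are the same in two and three dimensions, because the hardest perturbations oscillate only across the equipotential surfaces. For the penalized loss, this gives a quantitative form of the robustness to noise observed in \cite{JLL}.

Several questions remain. When the current has zeros, our bounds are sharp in weighted norms, and the optimal unweighted rate on all of $\Omega$ is open. We do not know whether the smoothness condition \eqref{eqn:s} is necessary, and the estimator uses knowledge of $s$. For neural networks we have assumed that training reaches the optimization tolerance $\lambda/2$. It would be interesting to know whether gradient training with early stopping attains \eqref{eqn:rates} without an explicit penalty.

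\end{document}
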